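# Evidence in max-plus time series: which entries can one orbit determine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy orbit of a max-plus linear system carries information about a matrix entry only when that entry attains the maximum in its row. In this paper we find the growth exponent of the number of such times, for every system matrix and every finite entry. It comes from a Brownian pursuit problem read off from the graph of the matrix, and it gives a necessary and sufficient condition for the entry to be recoverable from one orbit. For triangular matrices the count is either bounded or has one of exactly five orders of growth: $N$, $N^{1/2}$, $N^{1/4}$, $N^{0.087\ldots}$ and $\log N$. In each of these cases we obtain the optimal rate of estimation.

## 1 Introduction

Write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. A matrix $M\in\mathbb R_{\max}^{d\times d}$ acts on vectors by $(M\otimes x)_i=\max_j(m_{ij}+x_j)$. We think of the indices as processors, with $m_{ij}$ finite when $i$ waits for input from $j$. Assume that every row has a finite entry, fix $x(0)\in\mathbb R^d$ and consider the orbit
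$$x(n+1)=M\otimes x(n)+\zeta(n),\tag{1}$$
where the $\zeta(n)$ are independent $\mathcal N(0,\sigma^2I)$ vectors and $\sigma>0$.

Hook [7, Section 3], [8] estimates $M$ from such an orbit by max-plus regression. To explain why some entries are recovered better than others, he tabulates the *evidence*
$$s_{ij}(N)=\big|\{0\le n<N: m_{ij}+x(n)_j=(M\otimes x(n))_i\}\big|.$$
In his experiments some finite entries receive no evidence at all. It is natural to ask whether a longer recording would cure this.

**Problem 1.1.** For a finite entry $m_{ij}$, determine whether $s_{ij}(N)\to\infty$, how fast it grows, and how accurately $m_{ij}$ can be estimated.

The answer is easy to guess when different parts of the network run at different speeds. A link from the slowest part is used a positive fraction of the time, while a competing link from a faster part eventually falls silent. Networks built from identical processors have tied speeds, and behave quite differently.

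**Example 1.2.** A source $j$ is linked to an output $i$ directly, and also through $k$ relays. The source and the relays have diagonal entry $0$, every link has weight $0$, and all other entries are $-\infty$. The relays are either in parallel, each reading $j$ and being read by $i$, or in series along one path from $j$ to $i$. We will show that the evidence for the direct link has the following orders.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| parallel | $N^{1/2}$ | $N^{1/4}$ | $N^{0.087\ldots}$ | bounded |
| series | $N^{1/2}$ | $\log N$ | bounded | bounded |

With three parallel relays an infinite orbit determines $m_{ij}$ exactly. With four it cannot even establish that the link exists.

Growth rates of reducible stochastic max-plus systems are treated in [1, Chapter 7], and central limit theorems go back to [14]. Hook [6] studies how often a critical path uses each edge. Statistics on the scale $N$ do not distinguish between the cases of Example 1.2.

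The closest earlier work concerns recurrence of queues. Parallel relays give essentially a multidimensional Lindley process. Peigné and Woess [11] classify such processes in dimension two, by reversing time and using exit times from a cone, and the exponent for two parallel relays follows from their formula. Da Costa, Menshikov and Wade [4] treat more general reflected walks in the quadrant. Popov [12] shows that open Jackson networks have the recurrence threshold of the simple random walk, with balanced queues as dimensions, which agrees with our series row. The numbers in our parallel row come from the capture problem of Bramson and Griffeath [3], whose last case was settled by Ratzkin and Treibergs [13]. We use the same time reversal as [11]. For a general matrix it leads to pursuers that push one another, and to a prey whose identity can change over time.

Section 2 develops this pursuit problem and Section 3 uses it to prove the main result, Theorem 3.2. Section 4 derives the five orders of growth and Section 5 gives the consequences for estimation. An appendix contains a Brownian approximation lemma.

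Throughout, $c$ and $C$ are positive constants that may change from line to line and may depend on $M$ and $\sigma$. We write $\asymp$ for equality up to such constants and $\|\cdot\|_\nu$ for the $L^\nu$ norm.

## 2 Pursuit exponents

Let $Q$ be a nonempty finite partially ordered set. Let $B$, the *prey*, and $B_K$ for $K\in Q$, the *pursuers*, be independent centered Brownian motions started at zero, with positive and possibly different variances. Define
$$\Lambda_Q(s,t)=\max\sum_{l=1}^k\big(B_{K_l}(t_l)-B_{K_l}(t_{l-1})\big),$$
where the maximum is over chains $K_1\succ\dots\succ K_k$ in $Q$ and times $s=t_0\le\dots\le t_k=t$. For totally ordered $Q$ this is the last passage time of Glynn and Whitt [5]. Put
$$Y^s(t)=\Lambda_Q(s,t)-B(t)+B(s),\qquad Y=Y^0,\qquad q_T(f)=\mathbb P\{Y\le f\text{ on }[0,T]\}.$$
Let $A(T)=\{Y\le1\text{ on }[0,T]\}$ and $q(T)=\mathbb P(A(T))$.

We divide time into *blocks* $I_0=[0,1]$ and $I_k=[2^{k-1},2^k]$. Let $\mathcal F_k$ be generated by the blocks up to $I_k$. Let $\rho_k$ be $2^{k/2}$ plus the sum of the oscillations of all the motions on $I_k$, and let $R_k=\rho_0+\dots+\rho_k$. Then $\rho_k$ is independent of $\mathcal F_{k-1}$, and $\|\rho_k\|_\nu\le C_\nu2^{k/2}$ for all $\nu$. Extending the first piece of a chain back to time zero gives
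$$Y(t)\ge Y^s(t)-R_k\qquad\text{for }t\ge s=2^k.\tag{2}$$

**Lemma 2.1.** *Let $G_{k_0}\supseteq\dots\supseteq G_a$ be events with $G_k\in\mathcal F_k$ and $\mathbb P(G_k)\le\theta_k$, where $\theta_{k-1}\le2^\kappa\theta_k$. Let $\nu>\max\{1,2\kappa\}$ and suppose that $\mathbb E[(2^{-k_0/2}R_{k_0})^\nu;G_{k_0}]\le\theta_{k_0}$. Then*
$$\mathbb E[(2^{-a/2}R_a)^\nu;G_a]\le C\theta_a,$$
*with $C$ independent of $k_0$ and $a$.*

*Proof.* By Minkowski's inequality and independence,
$$\|R_a\mathbf 1_{G_a}\|_\nu\le2^{k_0/2}\theta_{k_0}^{1/\nu}+\sum_{k_0<k\le a}\|\rho_k\|_\nu\,\theta_{k-1}^{1/\nu}\le C\theta_a^{1/\nu}\sum_{k\le a}2^{k/2+\kappa(a-k)/\nu}.$$
The last sum is $O(2^{a/2})$. ∎

The next result says that survival obeys a power law and is insensitive to a slowly moving boundary. For a single Brownian motion this insensitivity is due to Uchiyama [15].

**Proposition 2.2.** *There is $\beta=\beta(Q)\in[0,\infty)$ such that $q(T)\asymp T^{-\beta}$ for $T\ge1$. For each fixed $C_0>0$, uniformly in $T,h\ge1$,*
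$$q_T(h+C_0t^{2/5})\le C(h^2/T)^\beta,\tag{3}$$
$$\mathbb P\{Y(t)\le2-t^{2/5}\text{ on }[0,T],\ Y(T)\le-C_0\sqrt T\}\ge cT^{-\beta}.\tag{4}$$

*Proof.* An event that bounds $Y$ from above is a decreasing limit of events defined by finitely many linear inequalities in independent Gaussian increments. After replacing $B$ by $-B$, all coefficients are nonnegative. So any two such events are positively correlated, by Harris's inequality, and $f\mapsto q_T(f)$ is log-concave, by Prékopa's theorem.

Let $\phi(t)=t^{2/5}\mathbf 1_{t\ge1}$. Take weights $w_k=w2^{-k/10}$, $k\ge0$, with sum one, and put
$$f_k=1-(2/w)2^{k/2}\mathbf 1_{[2^k,2^{k+1}]}.$$
Positive correlation and Brownian scaling give
$$q_T(f_k)\ge q(T)\,\mathbb P\{Y\le-2/w\text{ on }[1,2]\}=cq(T).$$
Since $\sum_k w_kf_k\le1-\phi$, log-concavity gives the first of the inequalities
$$q_T(1-\phi)\ge cq(T),\qquad q_T(1+\phi)\le Cq(T).\tag{5}$$
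The second follows from $q_T(1-\phi)q_T(1+\phi)\le q(T)^2$.

For $S,T\ge1$ we deduce that
$$q(ST)\ge q(S)\,\mathbb P\{Y\le0\text{ on }[S,ST]\}\ge q(S)q_T(1-\phi)\ge cq(S)q(T).$$
In particular there is $\kappa$ with $q(T)\le2^\kappa q(2T)$ for all $T>0$. Conversely, let $S=2^k$ and $T\ge2$. By (2), scaling and Lemma 2.1,
$$q(ST)\le\mathbb E\big[q\big(ST/(8R_k^2)\big);A(S)\big]\le Cq(T)\,\mathbb E[(R_k^2/S)^\kappa;A(S)]\le Cq(T)q(S).$$
Thus $k\mapsto\log q(2^k)$ is additive up to a bounded error. By Fekete's lemma it is within a constant of a linear function, which proves the power law.

For (3), rescale time by $s=(C_1h)^2$, with $C_1$ so large that the rescaled boundary is at most $(1+t^{2/5})/2\le1+\phi$. By (5) the probability is at most $Cq(T/s)\le C(h^2/T)^\beta$. For (4), use (5), the inequality $1-\phi\le2-t^{2/5}$, and positive correlation with $\{Y(T)\le-C_0\sqrt T\}$, whose probability is a positive constant. ∎

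We call $\beta(Q)$ the *pursuit exponent*, and set $\beta(\emptyset)=0$. It depends on the variances as well as on the order. From (2) and (3) we have
$$\mathbb P\{Y\le2\text{ on }[0,T]\mid\mathcal F_k\}\le C(R_k^2/T)^\beta\qquad\text{for }2^k\le T.\tag{6}$$
When $2^k>T/2$ this is trivial, because $R_k^2\ge2^k$.

**Proposition 2.3.** *If $Q'$ is obtained from $Q$ by adding pursuers, then $\beta(Q')>\beta(Q)$.*

*Proof.* A single pursuer has exponent $1/2$ by the reflection principle, so we may assume that $Q\neq\emptyset$. Let $W$ be an added pursuer and let $T=2^m$. Survival against $Q'$ implies $A(T)$, and also $W(2^k)\le2R_k$ for $1\le k\le m$.

By (6) and Lemma 2.1, $\mathbb E[2^{-k/2}R_k\mid A(T)]\le C$. So with conditional probability at least $1-2C/L$, at least half of these $k$ satisfy $R_k\le L2^{k/2}$.

The variables $2^{-k/2}W(2^k)$ are independent of the other motions. They are identically distributed Gaussians with correlations $2^{-|k-l|/2}$. By Chebyshev's inequality, the probability that they are all at most $2L$ on a given set of at least $m/2$ indices tends to zero as $m\to\infty$, uniformly in the set. Since $L$ is arbitrary, the ratio of the two survival probabilities tends to zero. Both obey Proposition 2.2, so $\beta(Q')>\beta(Q)$. ∎

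## 3 Growth of the evidence

### 3.1 Strands and the main theorem

Let $p=d!$. Form the directed graph with vertices $(v,a)$, where $v$ is a processor and $a\in\mathbb Z/p\mathbb Z$ is a *phase*, and with an arc $(v,a)\to(u,a+1)$ whenever $m_{vu}$ is finite. A *strand* is a strongly connected component containing an arc. Every vertex of a strand lies on a closed walk of length $p$. The phases serve only to separate periodic classes into independent parts. For a triangular matrix, the strands correspond to the processors with a finite diagonal entry.

Fix $n$ and run time backwards from $n$. A walk has phase $t\bmod p$ at time $t$, and its step from $v$ to $u$ at that time has *weight* $m_{vu}+\zeta(n-1-t)_v$. We extend $\zeta$ to negative times, so that weights are defined for all $t\geq0$. The *value* of a walk ending at time $n$ is its total weight plus the coordinate of $x(0)$ at its last vertex. By (1), $x(n)_v$ is the largest value of a walk from $(v,0)$.

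Different strands use disjoint noise variables, and each behaves like a single Brownian motion. The following lemma is proved in the appendix.

**Lemma 3.1.** *Each strand $K$ has a rate $\lambda_K$ and a variance $\sigma_K^2>0$, determined by $\sigma$ and the corresponding irreducible diagonal block of $M$, with the following property. On any integer interval $I$ of length $u$, the noise of $K$ can be coupled with a Brownian motion $B_K$ of variance $\sigma_K^2$ and a variable $e$ satisfying $\|e\|_\nu\le C_\nu u^{1/3}$ for all $\nu$. Whenever two vertices of $K$ are joined by a walk on $[s,t]\subseteq I$, the largest weight of such a walk is within $e$ of*
$$\lambda_K(t-s)+B_K(t)-B_K(s).$$

Now fix a finite entry $m_{ij}$. Let $J=\{u:m_{iu}>-\infty\}$ and let $U$ be the set of vertices reachable from $J\times\{0\}$. Call a strand in $U$ *critical* if its rate is the largest in $U$. Order the set $P$ of critical strands by putting $K\succ H$ when $H\ne K$ and $H$ is reachable from $K$. Let $P_j$ consist of the critical strands reachable from $(j,0)$.

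For $H\in P_j$, let $\beta_H$ be the pursuit exponent with prey $H$ and pursuers
$$Q_H=\{K\in P:K\succ H\},$$
using the variances of Lemma 3.1. Define the *evidence exponent*
$$\beta_{ij}=\min_{H\in P_j}\beta_H,$$
with $\beta_{ij}=\infty$ if $P_j$ is empty. When $\beta_{ij}$ is finite, let $r$ be the largest number of minimizers in a chain and put $g(N)=\sum_{1\le n\le N}n^{-\beta_{ij}}$.

For $b\in\mathbb R$ define the event
$$E_n=\{x(n)_j\ge x(n)_u+b\text{ for all }u\in J\setminus\{j\}\},$$
and let $s^b(N)$ count the $n<N$ at which it occurs.

**Theorem 3.2.** *Let $s(N)$ denote either $s_{ij}(N)$ or $s^b(N)$, for any fixed $b$.*

1. *If $\beta_{ij}>1$, then $\mathbb Es(N)$ is bounded.*
2. *If $\beta_{ij}\le1$, then $s(N)\to\infty$ almost surely. For $N\geq2$,*
$$\mathbb Es(N)\le Cg(N)(\log N)^{r-1}.$$
*For every $\varepsilon>0$ there is $c>0$ such that $\mathbb P\{s(N)\ge cg(N)\}\ge1-\varepsilon$ for all large $N$.*

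*The constants may depend on $b$ and $x(0)$.*

When $\beta_{ij}\le 1$ and $r=1$, the evidence therefore has *order* $g(N)$, both in mean and in probability. Since $s_{ij}$ lies between $s^b$ and $s^{-b}$ for large $b$, it suffices to treat $s^b$. In the rest of this section $b$ is fixed, $\beta=\beta_{ij}$, and constants are independent of $x(0)$ unless we say otherwise.

### 3.2 Comparison with Brownian motion

Subtract the critical rate from every finite entry of $M$. This does not change $E_n$. Choose $\gamma>0$ such that every noncritical strand in $U$ has rate at most $-2\gamma$. Apply Lemma 3.1 independently to each strand in $U$ and each block, and concatenate the motions.

Let $e_k\ge1$ be the smallest number that bounds, within $I_k$, the coupling errors, the absolute weight of every step, and all the quantities $|B_K(t)-B_K(s)|-\gamma|t-s|$. Then $\|e_k\|_\nu\le C_\nu2^{k/3}$. Write $e(s,t)$ for the sum of the $e_k$ over the blocks that meet $(s,t)$, and put $e(t)=e(0,t)$.

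From now on $\rho_k$ includes the oscillations of all these motions together with $e_k$, and $\mathcal F_k$ includes the noise and couplings of the blocks up to $I_k$. Lemma 2.1, (2) and (6) remain valid.

**Lemma 3.3.** *There is a constant $\ell$ for which the following hold at integer times.*

1. *A walk in $U$ on $[s,t]$ has weight at most $\Lambda_Q(s,t)+Ce(s,t)$, for any nonempty $Q\subseteq P$ containing the critical strands it meets before time $t$. If it meets none, its weight is at most $Ce(s,t)-\gamma(t-s)$.*
2. *Let $t\ge\ell$ and let $w$ be a vertex of phase $t$ that is reachable from every member of a nonempty $Q\subseteq P$. Then some walk on $[0,t]$ from $J\times\{0\}$ to $w$ has weight at least $\Lambda_Q(0,t)-Ce(t)$.*
3. *If $t-s\ge\ell$, any two vertices of phases $s$ and $t$ in a critical strand $H$ are joined by a walk on $[s,t]$ of weight at least $B_H(t)-B_H(s)-e(s,t)$.*

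*Proof.* Within $I_k$ a walk consists of boundedly many pieces, each lying in one strand or being a single step. A critical piece weighs at most its Brownian increment plus $e_k$. Any other piece, of duration $\tau$, weighs at most $Ce_k-\gamma\tau$. This is in turn at most $Ce_k$ plus the increment of any $B_K$ over the same interval. Assigning such pieces to a neighboring critical strand, or to any member of $Q$ if there is none, proves (1).

For (2), take a chain and times attaining $\Lambda_Q(0,t)$. Choose a shortest walk from $J\times\{0\}$ through this chain to $w$. Insert closed walks of length $p$ until it has length $t$ and changes strand within $O(1)$ of the chosen times. Replace each part that lies in one block and one strand of the chain by the heaviest walk with the same endpoints, and apply Lemma 3.1. The $O(1)$ other steps and the shifts of the times cost at most $Ce(t)$. The same construction inside $H$ proves (3). ∎

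### 3.3 Upper bound

If $P_j\ne\emptyset$, fix a minimizer $H_*$ that has no other minimizer below it. Fix a walk $\omega$ from $(j,0)$ whose length $h$ is a multiple of $p$ and whose last two vertices lie in $H_*$. Let $E_n'$ be the event that $E_n$ occurs and some optimal walk from $(j,0)$ meets $H_*$ before time $h$.

**Proposition 3.4.** *If $P_j=\emptyset$, then $\mathbb P(E_n)$ decays faster than any power of $n$. Otherwise, for $n\geq \max\{h,2\}$,*
$$\mathbb P(E_n)\le C_{x(0)}\,n^{-\beta}(\log n)^{r-1},\qquad\mathbb P(E_n')\le Cn^{-\beta}.$$

*Proof.* Let $2^m\le n<2^{m+1}$. Fix a large $k_0$ and a small $\delta>0$. Call $k$ *bad* if
$$k\le k_0,\qquad\text{or}\qquad R_k\ge\delta2^k,\qquad\text{or}\qquad e(2^k)>2^{2k/5}.$$
For every $D$, the probability that $k$ is bad is $O(2^{-Dk})$. Let $k_*$ be the last bad index up to $m+1$. We may discard the event $k_*\ge m$.

Suppose that $E_n$ occurs and let $\pi$ be an optimal walk from $(j,0)$. The definition of $E_n$ gives the following property.

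(∗) For each $t\le n$, no walk on $[0,t]$ from $J\times\{0\}$ to $\pi(t)$ outweighs $\pi|_{[0,t]}$ by more than $|b|$.

If $\pi$ meets no critical strand, its weight is at most $CR_{m+1}-\gamma n$, while some walk from $J\times\{0\}$ has weight at least $-CR_{m+1}$. Then $m+1$ is bad, once $n$ is large in terms of $x(0)$. This proves the first assertion. It is also our only use of $x(0)$, and is not needed for $E_n'$. From now on $\pi$ meets a critical strand.

We claim that $\pi$ meets a critical strand in every block $I_k$ with $k_*<k\le m$. Suppose not, and let $t\ge2^k$ be the first time by which $\pi$ has met one. Then it meets none in $[t/2,t)$. Let $t\in I_{k'}$, where $k\le k'\le m+1$. By Lemma 3.3, $\pi|_{[0,t]}$ weighs at most $CR_{k'}-\gamma\lfloor t/2\rfloor$, and some rival walk to $\pi(t)$ weighs at least $-CR_{k'}$. For small $\delta$, (∗) makes $k'$ bad, which is a contradiction.

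Hence all but at most $2|P|$ of these blocks are spent entirely in one critical strand. They form *runs* $[2^{a_l},2^{a_l'}]$ in strands $H_1\succ H_2\succ\cdots$ of $P_j$. Call $k_*$, together with these strands and runs, the *itinerary*.

Consider a run in $H$ starting at $s=2^a$, with $Q_H\ne\emptyset$. At an integer time $t$ in the run, the weight of $\pi$ is at most
$$CR_a+B_H(t)-B_H(s)+Ce(t).$$
Lemma 3.3(2) gives a rival of weight at least $\Lambda_{Q_H}(s,t)-R_a-Ce(t)$. Also $e(t)\le2t^{2/5}\le2R_a+2(t-s)^{2/5}$. By (∗), the pursuit process with prey $H$ satisfies
$$Y^s(t)\le CR_a+C(t-s)^{2/5}\quad\text{throughout the run.}\tag{7}$$
Passing from integer to real $t$ costs only a further $Ce(t)$. When $Q_H=\emptyset$ we impose no condition.

Now fix an itinerary and take $D>\beta$. For $k_*\le k\le m$, let $G_k$ be the event that the index $k_*$ is bad and that all the conditions (7) hold up to time $2^k$. Let $\theta_k$ be $2^{-Dk_*}$ multiplied by a factor $2^{-\beta_{H_l}}$ for each block up to $I_k$ that belongs to a run in $H_l$. We show by induction over the runs that $\mathbb P(G_k)\le C\theta_k$.

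The moment hypothesis of Lemma 2.1 holds at $k_*$, up to a constant, by the Cauchy–Schwarz inequality. Suppose that the bound holds up to $a=a_l$. For $a<k\le a_l'$, (3) and Lemma 2.1 with a large $\nu$ give
$$\mathbb P(G_k)\le C\,\mathbb E[(R_a^2/2^k)^{\beta_{H_l}};G_a]\le C2^{-\beta_{H_l}(k-a)}\theta_a=C\theta_k.$$
Outside the runs neither $G_k$ nor $\theta_k$ changes. There are at most $|P|$ runs, so the constant stays bounded.

It remains to sum over itineraries. Given $k_*$ and the strands, the lengths $z_l=a_l'-a_l$ determine the itinerary up to boundedly many choices, and $\sum z_l=m-k_*-O(1)$. Therefore
$$\theta_m\le C2^{-\beta m}\,2^{-(D-\beta)k_*}\prod_l2^{-(\beta_{H_l}-\beta)z_l}.$$
The sums over $k_*$ and over the lengths for nonminimizers converge. The at most $r$ lengths for minimizers can then be chosen in $O(m^{r-1})$ ways. This proves the bound for $E_n$.

On $E_n'$, choose $\pi$ to meet $H_*$ before time $h\le2^{k_0}$. Every run then lies in a strand $H\preceq H_*$, so at most one lies in a minimizer and the logarithm disappears. ∎

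### 3.4 Lower bound

Assume that $P_j\ne\emptyset$ and write $H=H_*$. Let $\Delta(x)$ be the maximum of $x_v-x_w$ over processors $v$ appearing in $U$ and $w$ appearing in $H$.

**Proposition 3.5.** *There is $n_0\geq h$ such that $\mathbb P(E_n')\ge cn^{-\beta}$ whenever $n\ge n_0+\Delta(x(0))^2$.*

*Proof.* Let $\omega$ end at $(o,0)$. We first find a constant $L_1$ such that
$$\mathbb P\{x(n)_v\le x(n)_o+L_1\text{ for all }(v,0)\in U\}\ge cn^{-\beta}\tag{8}$$
for all large $n\ge\Delta(x(0))^2$. Take $T=2^m\in(n/4,n/2]$. We treat the time intervals $[T,n]$ and $[0,T]$ separately.

Let $\Gamma>0$ be a constant chosen below. Let $F$ be the event that, on $[T,n]$:

- $Z=B_H(n)-B_H(T)\ge\Gamma\sqrt n$, and every increment of $B_H$ is at least $-\sqrt n$;
- every other motion oscillates by at most $\sqrt n$, and $e(T,n)\le\sqrt n$.

By scaling, $\mathbb P(F)\ge c(\Gamma)>0$ for large $n$, and $F$ is independent of $\mathcal F_m$. Put $y=x(n-T)$ and fix a vertex $(w,T)$ of $H$. On $F$, Lemma 3.3 shows that every walk in $U$ on $[T,n]$ weighs at most $Z+C\sqrt n$, that a walk avoiding $H$ weighs at most $C\sqrt n$, and that some walk in $H$ from $(w,T)$ weighs at least $Z-\sqrt n$. So for $(v,T)\in U$,
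$$y_v-y_w\le\begin{cases}C_1\sqrt n&\text{always},\\(C_1-\Gamma)\sqrt n&\text{if }H\text{ is not reachable from }(v,T),\end{cases}\tag{9}$$
where $C_1$ does not depend on $\Gamma$.

Suppose that $Q_H\ne\emptyset$, and let $A$ be the event in (4) for the prey $H$, with $C_0=2C_1+1$. Let
$$A^*=A\cap\{R_m\le L\sqrt T\}\cap\{e_k\le L2^{3k/8}\text{ for all }k\le m\}.$$
For large $\nu$, Lemma 2.1 gives $\mathbb P(A,\,R_m>L\sqrt T)\le CL^{-\nu}T^{-\beta}$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb P(A,\,e_k>L2^{3k/8})\le CT^{-\beta}2^{k\beta}(L2^{k/24})^{-\nu/2}.$$
This is summable in $k$ when $\nu$ is large. So we can fix $L$ such that $\mathbb P(A^*)\ge cT^{-\beta}$.

If $Q_H=\emptyset$, put $Y(t)=-\gamma t-B_H(t)$ and replace the constant $2$ in (4) by a larger one. Then $\mathbb P(A^*)\ge1/2$ for large $L$ and $n$, and the argument below is unchanged.

On $A^*\cap F$, Lemma 3.3(3) gives $x(n)_o\ge B_H(T)-e(T)+y_w$. We bound the amount by which the value of a walk $\pi$ from $(v,0)\in U$ can exceed $x(n)_o$. There are three cases.

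- Suppose that $\pi(T)\in H$, and let $\pi$ enter $H$ at time $t$. If $t\ge\ell$, replace its initial part by a walk in $H$ from $(o,0)$. The loss is at most $Y(t)+Ce(t)\le C-t^{2/5}+CLt^{3/8}$, which is bounded above. If $t<\ell$, make the replacement up to time $\ell$, again with bounded loss.
- Suppose that $\pi(T)\notin H$ but $H$ is reachable from $\pi(T)$. All critical strands met so far lie in $Q_H$. By (9) the excess is at most $Y(T)+Ce(T)+C_1\sqrt n\le-\sqrt T+CLT^{3/8}$, which is negative for large $n$.
- Otherwise the excess is at most $CR_m+(C_1-\Gamma)\sqrt n$. This is negative once $\Gamma$ is chosen large in terms of $L$.

This proves (8).

Finally, apply (8) at time $n-h$. Independently, require the noise in the last $h$ updates to lie in $[L_2,L_2+1]$ along $\omega$ and in $[-1,1]$ elsewhere. This has a fixed positive probability. For large $L_2$, any walk from $J\times\{0\}$ that differs from $\omega$ before time $h$ has value less than $x(n)_j-|b|$. Hence $E_n'$ occurs. ∎

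*Proof of Theorem 3.2.* The bounds on the expectation follow from Proposition 3.4. Suppose that $\beta\le1$ and put $Z=\sum_{n=h}^N\mathbf 1_{E_n'}$.

An initial part of an optimal walk is optimal for the correspondingly restarted orbit. So the Markov property and Proposition 3.4 give
$$\mathbb P(E_{n'}'\mid x(0),\dots,x(n))\le C(n'-n)^{-\beta}\qquad\text{for }n'-n\ge h,$$
and hence $\mathbb EZ^2\le Cg(N)^2$. By Proposition 3.5 and the Paley–Zygmund inequality, there is $c_0\in(0,1)$ such that
$$\mathbb P\{Z\ge c_0g(N)\}\ge c_0\quad\text{whenever}\quad g(N)\ge2g\big(n_0+\Delta(x(0))^2\big).\tag{10}$$

Given $\varepsilon$, choose $L$ with $(1-c_0)^L\le\varepsilon/2$. Parts (1) and (3) of Lemma 3.3, applied from each of the $p$ phases, show that $\Delta(x(n))/\sqrt n$ is bounded in probability. So there is an integer $\Gamma$, depending on $x(0)$, with
$$\mathbb P\{n_0+\Delta(x(n))^2>\Gamma n\}\le\varepsilon/(2L)\qquad\text{for all }n\geq1.$$

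The function $g$ is subadditive and unbounded, with increments at most one. For large $N$ we can therefore choose $N_0<\dots<N_L<N$ with $g(N_0)\ge cg(N)$ and $g(N_{l+1})\ge(2\Gamma+1)g(N_l)$. Then $g(N_{l+1}-N_l)\ge2g(\Gamma N_l)$.

Apply (10) in turn to the orbits restarted at $N_0,\dots,N_{L-1}$. With probability at least $1-\varepsilon$, one of the $L$ intervals contributes at least $c_0g(N_0)$ to $s^b(N)$. This is the required lower bound. Since $\varepsilon$ is arbitrary and $s^b$ is nondecreasing, it also gives almost sure divergence. ∎

## 4 Networks of identical processors

Suppose that all critical strands have the same variance. This holds when their diagonal blocks are copies of one matrix. It also holds when no processor lies on two different elementary cycles, since each strand is then a single cycle and has variance $\sigma^2$. In particular it holds for every triangular matrix.

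We need two known results. First, for $k$ incomparable pursuers, $q(T)$ is the tail of the capture time in [3]. By [13, Theorem 1 and Section 2], its exponents satisfy
$$\beta_1=\tfrac12,\qquad\beta_2=\tfrac34,\qquad\beta_3<1<\beta_4.$$
Numerically $\beta_3\approx0.913$ [13, Section 4].

Second, let $D_k$ be the last passage time on $[0,1]$ through the first $k$ of a sequence of standard Brownian motions. Baryshnikov [2] proved that $(D_k)$ has the joint law of the largest eigenvalues of the leading $k\times k$ submatrices of a matrix from the Gaussian unitary ensemble.

**Theorem 4.1.** *Suppose that the critical strands have equal variances. Then the order of $s_{ij}(N)$ is given by the first row of the table that occurs among the ordered sets $Q_H$, $H\in P_j$. If none occurs, then $\mathbb Es_{ij}(N)$ is bounded.*

| $Q_H$ | $\beta_{ij}$ | order of $s_{ij}(N)$ |
|---|---|---|
| empty | $0$ | $N$ |
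| one element | $1/2$ | $N^{1/2}$ |
| two incomparable elements | $3/4$ | $N^{1/4}$ |
| three incomparable elements | $\beta_3$ | $N^{1-\beta_3}$ |
| two comparable elements | $1$ | $\log N$ |

*Proof.* If $H\succ H'$ in $P_j$, then $Q_H\subsetneq Q_{H'}$. The two prey have the same variance, so $\beta_H<\beta_{H'}$ by Proposition 2.3. Hence $r=1$.

Consider two comparable pursuers, with all variances scaled to one. Then $\sup_{t\le T}Y(t)+B(T)$ is a last passage time through three motions, ending with $B$. Reversing time shows that $\sup_{t\le T}Y(t)$ has the law of $\sqrt T(D_3-D_1)$. By [2] and unitary invariance, $D_3-D_1$ has the law of
$$(\mu_1-\mu_2)w_2+(\mu_1-\mu_3)w_3.$$
Here $\mu_1>\mu_2>\mu_3$ are the eigenvalues of the $3\times3$ ensemble, and $(w_1,w_2,w_3)$ is independent of them and uniform on the simplex.

Given the eigenvalues, the probability that this expression is at most $\varepsilon$ is at most
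$$\frac{\varepsilon^2}{(\mu_1-\mu_2)(\mu_1-\mu_3)},$$
with equality when $\mu_1-\mu_2\ge\varepsilon$. The bound is integrable, because the eigenvalue density contains the squared Vandermonde determinant. So $q(T)\asymp1/T$.

Every ordered set outside the table either contains four incomparable elements or properly contains a comparable pair. By Proposition 2.3 its exponent exceeds one. Theorem 3.2 completes the proof. ∎

**Example 4.2.** In Example 1.2 the only possible prey is the source, and the pursuers are the relays. They are incomparable in the parallel network and form a chain in the series network. This gives the table in the introduction, whatever finite weights the links have. Together with the case of no relays, it shows that all five orders occur.

**Example 4.3.** If $M$ is irreducible, all strands in $U$ are critical and no two are comparable. Every finite entry then has evidence of order $N$. The matrix in [7, Example 3.1] is irreducible, so the finite entries that go unused there would be found by a long enough recording.

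## 5 Estimating an entry

Suppose that we know the set $J$ of inputs of $i$, and a bound $b\ge\max_u(m_{iu}-m_{ij})$. Let $\hat m_N$ be the average of $x(n+1)_i-x(n)_j$ over those $n<N$ at which $E_n$ occurs, or zero if there are none. This estimator uses no other knowledge of $M$.

For $0<\delta\le\infty$, let $M_\delta$ be the matrix obtained from $M$ by lowering $m_{ij}$ by $\delta$.

**Theorem 5.1.**

1. *If $\beta_{ij}\le1$, then $\hat m_N\to m_{ij}$ almost surely, and $g(N)^{1/2}(\hat m_N-m_{ij})$ is bounded in probability.*
2. *If $\beta_{ij}\le1$, there is $c>0$ with the following property. For $N\geq2$ and $\delta=c\,(g(N)(\log N)^{r-1})^{-1/2}$, every estimator of the entry from $x(0),\dots,x(N)$ errs by at least $\delta/2$, with probability at least $1/4$, under one of $M$ and $M_\delta$.*
3. *If $\beta_{ij}>1$, the law of the infinite orbit under $M$ is absolutely continuous with respect to its law under $M_\delta$, for every $0<\delta\le\infty$. In particular no estimator is consistent under both matrices.*

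*Proof.* On $E_n$ we have $x(n+1)_i-x(n)_j=m_{ij}+\zeta(n)_i$, and $E_n$ is determined before $\zeta(n)$ is drawn. So the selected noise terms are independent $\mathcal N(0,\sigma^2)$ variables. Their running averages tend to zero, and by the maximal inequality the supremum of the absolute averages from the $z$th onwards is $O(z^{-1/2})$ in probability. Part (1) now follows from Theorem 3.2.

The vectors $M\otimes x$ and $M_\delta\otimes x$ differ only in coordinate $i$, by at most $\delta$, and only when $j$ attains the maximum in row $i$ of $M\otimes x$. So the Kullback–Leibler divergence of the law of $x(0),\dots,x(N)$ under $M$ from its law under $M_\delta$ is at most
$$\delta^2\,\mathbb Es_{ij}(N)/(2\sigma^2).$$
For small $c$ this is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, which proves (2).

For (3), row $i$ has another finite entry, since otherwise $s_{ij}(N)=N$. So $M_\infty$ also defines a system of the form (1). Let $F_N$ be the set of orbits on which $j$ never attains the maximum in row $i$ of $M\otimes x(n)$ for $n\geq N$.

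The two laws of $x(1),\dots,x(N)$ have positive densities and so are equivalent. Given these states, the two laws agree on $F_N$, because the transition rules agree at every state visited from then on. Thus a null set for $M_\delta$ meets each $F_N$ in a null set for $M$. By Theorem 3.2, $\bigcup_NF_N$ has probability one under $M$, which proves absolute continuity. An estimator that converges in probability under $M_\delta$ therefore has the same limit under $M$. ∎

In the five cases of Theorem 4.1 the bounds in (1) and (2) match. The optimal errors are of order
$$N^{-1/2},\qquad N^{-1/4},\qquad N^{-1/8},\qquad N^{-(1-\beta_3)/2},\qquad(\log N)^{-1/2},$$
and knowing all the other entries of $M$ would not improve them.

## Discussion

We have shown that one orbit determines a finite entry $m_{ij}$ exactly when $\beta_{ij}\le1$. This separates two reasons for the ill-posedness observed in [7]. An entry may lack evidence because the recording is short, or because the structure of the network allows only finitely much evidence in total. In the second case no choice of regularization gives a consistent estimate.

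The criterion and the power of $N$ hold for every matrix, but some questions remain. When strands of different variances lie in a chain and have exactly the same minimal exponent, our upper and lower bounds differ by $(\log N)^{r-1}$. We have not closed this gap, nor computed the exponents for general variances. Our constants also depend on $M$ and $\sigma$, so the results do not say how long a recording must be before the asymptotic order becomes visible. It would be useful to describe this crossover, particularly when the rates are close without being equal.

## Appendix: Brownian approximation of a strand

We use regeneration, in the spirit of [10, 14], together with the following theorem from [9]. Let $S_l$ be the partial sums of i.i.d. centered variables whose moment generating function is finite near zero. Then they can be coupled with a Brownian motion $W$ of the same variance so that
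$$\mathbb P\Big\{\max_{l\le u}|S_l-W(l)|>C\log u+z\Big\}\le Ce^{-cz}.$$

*Proof of Lemma 3.1.* Fix a vertex $o\in K$ of phase zero. Choose a multiple $\ell_0$ of $p$ such that every vertex of phase zero in $K$ is joined to and from $o$ by walks of length $\ell_0$. Continue the noise independently beyond $I$, and cut time into windows of length $2\ell_0$ that start at phase zero.

Call a window a *gate* if the noise at $o$ at its midpoint exceeds a constant $\Gamma$, while all other noise variables of $K$ in the window lie in $[-1,1]$. For large $\Gamma$, every heaviest walk in $K$ across a gate passes through $o$ at the midpoint, since rerouting it there would otherwise increase its weight. Windows are gates independently, with a fixed positive probability.

Measure time from the left end of $I$ and let $\tau_0<\tau_1<\cdots$ be the midpoints of the gates. Let $X_l$ be the largest weight of a walk from $o$ at time $\tau_l$ to $o$ at time $\tau_{l+1}$. The gate condition constrains each noise variable separately. So the pairs $(X_l,\tau_{l+1}-\tau_l)$ are i.i.d., and they have exponential moments near zero. Put
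$$\mu=\mathbb E(\tau_1-\tau_0),\qquad\lambda_K=\frac{\mathbb EX_0}{\mu},\qquad\sigma_K^2=\frac{\operatorname{Var}\big(X_0-\lambda_K(\tau_1-\tau_0)\big)}{\mu}.$$
The variance is positive, because $X_0$ contains the noise at $o$ at time $\tau_0$ as an independent summand.

Apply [9] to the partial sums $S_l$ of the variables $X_l-\lambda_K(\tau_{l+1}-\tau_l)$, and set $B_K(t)=W(t/\mu)$. In every $L^\nu$ we have $\max_{l\le u}|\tau_l-l\mu|=O(u^{1/2})$. The Brownian modulus of continuity then gives
$$\max_{l\le u}|S_l-B_K(\tau_l)|=O\big(u^{1/4}\log(2u)\big)$$
in every $L^\nu$.

A heaviest walk on $[s,t]\subseteq I$ passes through every gate contained in $[s,t]$. Its weight is therefore a sum of consecutive $X_l$, plus at most two end pieces. The lengths of these pieces are at most a constant times the longest gate-free stretch in $I$. So their weights, drifts and Brownian increments are $O(\log^2(2u))$ in every $L^\nu$, uniformly in the endpoints. The total error is $O(u^{1/3})$, as required.

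Finally, this approximation identifies $\lambda_K$ and $\sigma_K^2$ as the mean and variance per unit time in the central limit theorem for the heaviest walk. They therefore do not depend on the choices made. Strands over the same diagonal block are phase shifts of one another, and so have the same rate and variance. ∎
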